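\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\tB}{\boldsymbol{\mathcal{B}}}
\newcommand{\tM}{\boldsymbol{\mathcal{M}}}
\newcommand{\tT}{\boldsymbol{\mathcal{T}}}
\newcommand{\tW}{\boldsymbol{\mathcal{W}}}
\newcommand{\tZ}{\boldsymbol{\mathcal{Z}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fold}{\mathbf{fold}}

\title[A short convergence proof for parallel matrix factorization]{A short convergence proof for parallel matrix factorization in low-rank tensor completion}
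\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The TMac algorithm of Xu, Hao, Yin and Su completes a tensor by fitting a low-rank product to each of its unfoldings. Their main theorem says that, for fixed ranks and fixed positive weights, every limit point of the iterates is a KKT point. We give a short, self-contained proof under the same hypotheses. The residual left by a factor update is annihilated both by the new left factor and by the old right factor. These two identities yield the descent of the objective through the Pythagorean theorem, and in the limit they become the two nontrivial KKT equations. No singular value decomposition, auxiliary algorithm, or general convergence theorem is needed.
\end{abstract}

\maketitle

\section{Introduction}
\emph{Low-rank tensor completion} asks for the missing entries of a multi-way array whose unfoldings are close to matrices of low rank. Xu, Hao, Yin and Su \cite{XHYS} introduced a non-convex factorization model for this problem, together with an alternating method called TMac. Their main theorem \cite[Theorem 4.1]{XHYS} states that the limit points of TMac satisfy the Karush--Kuhn--Tucker (KKT) conditions of the model.

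Two features of the method complicate its analysis. The factors may be rank deficient, so one cannot pass to the limit in the pseudo-inverse that defines the right factor. Moreover, the left factor is updated by a plain matrix product, which may increase the objective. We show that this second feature can be turned to advantage. The product formula implies in one line that each factor equation in the KKT system holds \emph{exactly} at every iteration, apart from a shift of the iteration index. It then remains to see that the shift does not matter in the limit, and this follows from the same identities.

\subsection{Notation}
Our notation is that of \cite{XHYS}. For a tensor $\tZ\in\mathbb{R}^{I_1\times\cdots\times I_N}$, the \emph{unfolding} $\mZ_{(n)}\in\mathbb{R}^{I_n\times\prod_{j\ne n}I_j}$ has the mode-$n$ fibers of $\tZ$ as its columns, and $\fold_n$ is the inverse map. Both maps merely rearrange entries, so they are linear and preserve the entrywise inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|_F$. For an index set $\Omega$ with complement $\Omega^c$, the map $\cP_\Omega$ sets the entries outside $\Omega$ to zero.

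A dagger denotes the Moore--Penrose inverse. The only fact we use about it is that, for a matrix $\mA$ of any rank, $\mA(\mA^\top\mA)^\dagger\mA^\top$ is the orthogonal projector onto the column space of $\mA$.

\subsection{Problem formulation}
Let $\tB=\cP_\Omega(\tM)$ be the observed part of a tensor $\tM$. Fix ranks $r_1,\dots,r_N$ and weights $\alpha_1,\dots,\alpha_N>0$ with $\sum_n\alpha_n=1$. The model of \cite{XHYS} is
\begin{equation}\label{eq:model}
\min_{\mX,\mY,\tZ}\ f(\mX,\mY,\tZ):=\sum_{n=1}^N\frac{\alpha_n}{2}\|\mX_n\mY_n-\mZ_{(n)}\|_F^2
\quad\text{subject to }\cP_\Omega(\tZ)=\tB,
\end{equation}
where $\mX$ and $\mY$ collect the factors $\mX_n\in\mathbb{R}^{I_n\times r_n}$ and $\mY_n\in\mathbb{R}^{r_n\times\prod_{j\ne n}I_j}$.

\subsection{Related work}
The closest work is the proof in \cite{XHYS}, which adapts the analysis of the matrix completion solver LMaFit by Wen, Yin and Zhang \cite{WYZ}. It rests on three lemmas and a corollary, all obtained through singular value decompositions (SVDs). Lemma 3.1 there shows that TMac forms the same products $\mX_n\mY_n$ as alternating least squares.\footnote{The printed proof of that lemma uses the rule $(\mG\mH)^\dagger=\mH^\dagger\mG^\dagger$, which fails in general: for $\mG=(1,0)$ and $\mH=(1,1)^\top$ the two sides are $1$ and $1/2$. The lemma itself is true, and we do not use it.} Lemma 4.2 expands the change of a product in terms of singular subspaces and derives a descent identity. Lemma 4.3 and Corollary 1 carry the expansion from alternating least squares back to TMac, and the KKT equations are then extracted from its terms. Similar convergence statements for tubal-rank models appear in \cite{ZLLZ} and, for bounded iterates, in \cite[Theorems 3.1 and 4.1]{YZ}.

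The descent identity \eqref{eq:descent} below, and the plan of summing it before passing to a subsequence, come from \cite{WYZ,XHYS}. Our Lemma \ref{lem:orth} could also be read off from the expansion in the proof of \cite[Lemma 4.2]{XHYS}. Our contribution is to obtain it directly from the update, and to observe that it replaces all three lemmas and the corollary. We have not found this argument in the literature. The underlying operation, projecting a matrix $\mZ$ onto the column space of $\mZ\mY^\top$, is familiar from subspace iteration and randomized range finding \cite{HMT}; see \cite{STT} for its link with alternating least squares.

General limit-point theorems for cyclic block minimization are due to Grippo and Sciandrone \cite{GS} and Tseng \cite{Tseng}. They assume that every step minimizes the objective over a block, so they do not apply to the TMac iterates as they stand (see section \ref{sec:disc}). Our proof relies on none of the results cited above.

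\subsection{Organization}
Section \ref{sec:alg} recalls the iteration, section \ref{sec:conv} states and proves the theorem, and section \ref{sec:disc} comments on the scope of the argument.

\section{Algorithm}\label{sec:alg}
TMac with fixed ranks and weights \cite[Algorithm 1]{XHYS} starts from any $(\mX^0,\mY^0,\tZ^0)$ with $\cP_\Omega(\tZ^0)=\tB$. For $k=0,1,\dots$ it computes
\begin{subequations}\label{eq:alg}
\begin{align}
\mX_n^{k+1}&=\mZ_{(n)}^k(\mY_n^k)^\top,\quad n=1,\dots,N,\label{eq:x}\\
\mY_n^{k+1}&=\big((\mX_n^{k+1})^\top\mX_n^{k+1}\big)^\dagger(\mX_n^{k+1})^\top\mZ_{(n)}^k,\quad n=1,\dots,N,\label{eq:y}\\
\tZ^{k+1}&=\cP_{\Omega^c}\Big(\sum_{n=1}^N\alpha_n\,\fold_n(\mX_n^{k+1}\mY_n^{k+1})\Big)+\tB.\label{eq:z}
\end{align}
\end{subequations}

\begin{remark}
In \cite{XHYS}, $\tZ^{k+1}$ is defined as the feasible minimizer of $f(\mX^{k+1},\mY^{k+1},\cdot)$, which is \eqref{eq:z}. The closed form displayed in section 3.1 of that paper omits the weights $\alpha_n$. This is a misprint, and the convergence proof there uses the weighted formula.
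\end{remark}

\section{Convergence analysis}\label{sec:conv}
With a multiplier $\tW$, the Lagrangian of \eqref{eq:model} is $f(\mX,\mY,\tZ)-\langle\tW,\cP_\Omega(\tZ)-\tB\rangle$. Its gradient vanishes at $\tT=(\mX,\mY,\tZ,\tW)$ exactly when
\begin{subequations}\label{eq:kkt}
\begin{align}
(\mZ_{(n)}-\mX_n\mY_n)\mY_n^\top&=0,\quad n=1,\dots,N,\label{kkt-x}\\
\mX_n^\top(\mZ_{(n)}-\mX_n\mY_n)&=0,\quad n=1,\dots,N,\label{kkt-y}\\
\tZ-\sum_{n=1}^N\alpha_n\,\fold_n(\mX_n\mY_n)&=\cP_\Omega(\tW),\label{kkt-z}\\
\cP_\Omega(\tZ)&=\tB.\label{kkt-w}
\end{align}
\end{subequations}

\begin{theorem}[{\cite[Theorem 4.1]{XHYS}}]\label{thm:main}
Let $(\mX^k,\mY^k,\tZ^k)$ be the iterates of \eqref{eq:alg}, with fixed ranks and fixed positive weights, and put
\[
\tW^k=\tB-\cP_\Omega\Big(\sum_{n=1}^N\alpha_n\,\fold_n(\mX_n^k\mY_n^k)\Big).
\]
Then \eqref{eq:kkt} holds at every limit point of the sequence $\tT^k=(\mX^k,\mY^k,\tZ^k,\tW^k)$.
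\end{theorem}

The proof follows the residuals before and after the factor update,
\[
\mR_n^k=\mZ_{(n)}^k-\mX_n^k\mY_n^k,\qquad
\mS_n^k=\mZ_{(n)}^k-\mX_n^{k+1}\mY_n^{k+1}.
\]
We need one lemma, which is \eqref{kkt-x} and \eqref{kkt-y} with shifted indices.

\begin{lemma}\label{lem:orth}
For all $n$ and all $k\ge0$,
\begin{equation}\label{eq:orth}
\mS_n^k(\mY_n^k)^\top=0\qquad\text{and}\qquad(\mX_n^{k+1})^\top\mS_n^k=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mP$ be the orthogonal projector onto the column space of $\mX_n^{k+1}$. By \eqref{eq:y}, $\mS_n^k=(\mI-\mP)\mZ_{(n)}^k$, which gives the second identity. By \eqref{eq:x}, $\mS_n^k(\mY_n^k)^\top=(\mI-\mP)\mX_n^{k+1}=0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
Every $\tZ^k$ agrees with $\tB$ on $\Omega$. For $k\ge1$, the relation $\sum_n\alpha_n=1$ and the update \eqref{eq:z} give
\begin{equation}\label{eq:w}
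\sum_{n}\alpha_n\,\fold_n(\mR_n^k)
=\tZ^k-\sum_{n}\alpha_n\,\fold_n(\mX_n^k\mY_n^k)
=\tW^k=\cP_\Omega(\tW^k).
\end{equation}
So \eqref{kkt-z} and \eqref{kkt-w} hold at $\tT^k$ for all $k\ge1$, and by continuity at every limit point.

Equip $N$-tuples such as $\mR^k=(\mR_1^k,\dots,\mR_N^k)$ with the inner product $\langle\mR,\mS\rangle_\alpha=\sum_n\alpha_n\langle\mR_n,\mS_n\rangle$. Since all weights are positive, it defines a norm $\|\cdot\|_\alpha$. For $k\ge0$ we have $\mR_n^k-\mS_n^k=\mX_n^{k+1}\mY_n^{k+1}-\mX_n^k\mY_n^k$, so by \eqref{eq:orth},
\[
\langle\mS^k,\mR^k-\mS^k\rangle_\alpha
=\sum_n\alpha_n\Big(\big\langle(\mX_n^{k+1})^\top\mS_n^k,\mY_n^{k+1}\big\rangle-\big\langle\mS_n^k(\mY_n^k)^\top,\mX_n^k\big\rangle\Big)=0.
\]
Also $\mS_n^k-\mR_n^{k+1}=\mZ_{(n)}^k-\mZ_{(n)}^{k+1}$, so by \eqref{eq:w},
\[
\langle\mR^{k+1},\mS^k-\mR^{k+1}\rangle_\alpha
=\big\langle\cP_\Omega(\tW^{k+1}),\tZ^k-\tZ^{k+1}\big\rangle=0,
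\]
because $\tZ^k-\tZ^{k+1}$ vanishes on $\Omega$. Two applications of the Pythagorean theorem now give
\begin{equation}\label{eq:descent}
\|\mR^k\|_\alpha^2-\|\mR^{k+1}\|_\alpha^2=\|\mR^k-\mS^k\|_\alpha^2+\|\mS^k-\mR^{k+1}\|_\alpha^2.
\end{equation}
The left side telescopes, so the sum of the right side over $k$ is at most $\|\mR^0\|_\alpha^2$. Hence $\mS^k-\mR^k\to0$ and $\mS^{k-1}-\mR^k\to0$.

Suppose that $\tT^k\to(\bar\mX,\bar\mY,\bar{\tZ},\bar{\tW})$ along a subsequence. Along it, $\mR_n^k$ tends to $\bar\mZ_{(n)}-\bar\mX_n\bar\mY_n$, and therefore so do $\mS_n^k$ and $\mS_n^{k-1}$. By Lemma \ref{lem:orth},
\[
\mS_n^k(\mY_n^k)^\top=0\qquad\text{and}\qquad(\mX_n^k)^\top\mS_n^{k-1}=0\qquad(k\ge1).
\]
The limits of these two equations along the subsequence are \eqref{kkt-x} and \eqref{kkt-y}. \qed

\section{Discussions}\label{sec:disc}
As in \cite{XHYS}, the iterates are not assumed to be bounded, and the factors and their limits may have any rank. Boundedness is not needed because the last step takes limits only of factors whose index lies in the given subsequence. Rank plays no role because the equations passed to the limit contain no pseudo-inverse.

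The proof uses \eqref{eq:x} and \eqref{eq:y} only through Lemma \ref{lem:orth}. That lemma holds, with the same proof, whenever the column space of $\mX_n^{k+1}$ contains that of $\mZ_{(n)}^k(\mY_n^k)^\top$ and $\mY_n^{k+1}$ minimizes $\|\mX_n^{k+1}\mY_n-\mZ_{(n)}^k\|_F$. So the theorem remains true if the left factor is orthonormalized by a QR factorization. It also holds for alternating least squares with any choice of minimizers, since the normal equations $\mZ_{(n)}^k(\mY_n^k)^\top=\mX_n^{k+1}\mY_n^k(\mY_n^k)^\top$ give the required inclusion.

A scalar example shows why one should follow the residuals and not the factors. Take all $I_n=r_n=1$, let the single entry be observed and equal to $1$, and start from $(\mX_n^0,\mY_n^0)=(\frac12,2)$. The factor pairs then alternate forever between $(\frac12,2)$ and $(2,\frac12)$. The objective is zero at every iterate, while $f(\mX^1,\mY^0,\tZ^0)=\frac92$. Thus the step \eqref{eq:x} can increase the objective, successive factors need not approach each other, and Theorem \ref{thm:main} cannot be strengthened to convergence of the whole sequence.

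\end{document}
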